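# ROUNDED POINT RELAXATION HAS A THRESHOLD AT ONE UNIT IN THE LAST PLACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point relaxation with exact residuals and rounded iterates can always reduce the scaled residual of a positive definite system to half a unit in the last place. The worst-case waiting time is shown here to change its character at one unit. Any fixed tolerance above one unit is met by an explicit non-stationary relaxation in a number of steps polynomial in the order, a condition number and the number of binary places. In floating point this requires the precision to be high enough for that order and condition number. For any tolerance below one unit there are sparse systems, well conditioned after diagonal scaling, and starting vectors from which every point relaxation needs exponentially many steps. The positive result extends to consistent semi-definite systems and to residuals with bounded errors, where it supplies a rule for stopping.

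---

Relaxation solves a real symmetric system $Ay=c$ of order $N$, with $a_{ii}>0$, by changing one component of $y$ at a time. Write

$$\eta_i=(c-Ay)_i/a_{ii},\qquad W(y)=y^TAy-2c^Ty .$$

Adding $\xi$ to $y_i$ diminishes $W$ by $a_{ii}\,\xi(2\eta_i-\xi)$. In this report a *step* replaces one component by a different machine number without increasing $W$. Thus every order of the components, every relaxation factor between 0 and 2, and every rounding that keeps the factor in that range is admitted.

The machine numbers are of one of two kinds, and overflow is ignored in both.

- *Fixed point*: the integer multiples of $h$. Put $u=0$.
- *Floating point*: binary numbers with $p$ significant bits and gradual underflow, the least positive one being $h$. Put $u=2^{1-p}$.

A *unit* at $t$ means $U(t)=\max(u|t|,h)$. In fixed point this is the unit in the last place. In floating point it equals that unit at powers of two and is less than twice that unit elsewhere. We say that $y$ is *within $\theta$ units* if $|\eta_i|\le\theta U(y_i)$ for every $i$.

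If $|\eta_i|>U(y_i)/2$, a move to an adjacent machine number diminishes $W$. When $A$ is definite, only finitely many machine vectors lie below a given level of $W$. Therefore half a unit can always be reached eventually.

Kahan (1958; 1966, section 2) observed that accurately computed residuals let relaxation proceed to about one unit. He left open whether that is worth the wait, and gave his opinion that a good program could reach about ten units economically. He also asked how a program should decide to stop when a semi-definite system has been spoiled by roundoff.

To state the answers, scale $A$ symmetrically to have unit diagonal, and let $\lambda$ be the least eigenvalue of any non-singular principal submatrix. When $A$ is definite, $\lambda$ is just the least eigenvalue of the scaled matrix. Let $\kappa\ge N/\lambda$. For a definite system in exact arithmetic, the classical bound for Southwell's relaxation is $O(\kappa)$ steps per binary place. With rounded iterates and exact residuals we find the following.

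1. For each fixed $\theta>1$, a suitable relaxation comes within $\theta$ units in $O(\kappa^2)$ steps per binary place. Ten units need only $O(\kappa^{19/18})$. In floating point, $u\kappa$ must be small.
2. For each $\theta<1$ there are systems with $\kappa=O(N)$ on which every relaxation from a certain start needs $2^{\Omega(N)}$ steps. In floating point, $p$ must be at least a constant times $N$.
3. Ordinary rounded Gauss-Seidel iteration can need exponentially many sweeps even to finish a sweep within ten units, again with $\kappa=O(N)$. So Kahan's opinion is borne out, but the program has to be designed for the purpose.

Earlier analyses, such as those of Golub (1962), Woźniakowski (1978) and Higham and Knight (1993), treat roundoff as a bounded perturbation of a linear iteration. Skeel (1980) measures the residual against $|A||y|$, which can exceed $a_{ii}|y_i|$ by any factor. Recent work on backward error and refinement (Dereziński, Nakatsukasa and Rebrova, 2026; Yamazaki and Szyld, 2026) measures it in norm. Such bounds do not resolve the last unit.

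The closest ideas come from the study of local search. Exponentially long descents are known for symmetric threshold networks (Haken and Luby, 1988), for cuts (Schäffer and Yannakakis, 1991), and for approximate equilibria of congestion games (Skopalik and Vöcking, 2008). Treating heavy variables before light ones, with different thresholds, is a device of Bhalgat, Chakraborty and Khanna (2010) and of Caragiannis, Fanelli, Gravin and Skopalik (2011). What is added here is an upper and a lower bound for linear systems that meet at the same constant.

There are four sections. Section 1 bounds the work in one phase of relaxation. Section 2 assembles the phases into a program. Section 3 gives applications and open problems. Section 4 constructs the slow systems.

## 1.) Relaxation with Fixed Allowances

In sections 1 and 2, $A$ is positive semi-definite and $Ay=c$ is consistent. Replace $y_i$ by $\sqrt{a_{ii}}\,y_i$, and scale its machine numbers likewise. Then $A$ has unit diagonal, the scaled residual is $r=c-Ay$, and the unit of the $i$-th component is

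$$U_i(t)=\max(u|t|,h_i),\qquad h_i=h\sqrt{a_{ii}},$$

where $a_{ii}$ is the original diagonal element. Residuals measured in units are unchanged.

Fix $0<\varepsilon\le1/7$ and *allowances* $\gamma_i\ge0$. A *guarded step* selects $i$ and a number $\rho$ with

$$\tfrac12(1+\varepsilon)U_i(y_i)<\rho\le|r_i|-\gamma_i ,$$

and replaces $y_i$ by a machine number $y_i+\xi$ nearest to $y_i+\rho\,\mathrm{sign}(r_i)$. Its *gain* is $G=|\xi|(2\rho-|\xi|)$.

**Lemma 1.** *In a guarded step $\xi$ has the sign of $r_i$, and*

$$G\ge\tfrac12\varepsilon\rho^2,\qquad G\ge\tfrac12\varepsilon\rho|\xi| .\tag{1}$$

*In particular $W$ decreases strictly.*

*Proof.* We show first that the rounding error is at most $\rho/(1+\varepsilon)$. If the target lies in a gap adjacent to $y_i$, the error is at most $U_i(y_i)/2$, which suffices. Otherwise let $a$ be the distance from $y_i$ to the last machine number passed. Adjacent gaps differ by at most a factor 2, so the next gap is at most $2a$. The error is then at most $\min(\rho-a,a)\le\rho/2$.

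Hence $\xi$ has the stated sign, and $\big||\xi|-\rho\big|\le\rho/(1+\varepsilon)$. The first inequality follows from $G=\rho^2-(\rho-|\xi|)^2$. The second follows from $2\rho-|\xi|\ge\varepsilon\rho/(1+\varepsilon)$. Finally, $W$ decreases by $|\xi|(2|r_i|-|\xi|)\ge G$. ∎

The function $W$ is a poor measure of the remaining work, because it includes energy locked in components that are too coarsely rounded to move. The next lemma measures distance to a nearby approximate solution instead. Its first half is a form of Hoffman's (1952) bound.

**Lemma 2.** *Suppose $|r_i|\le\gamma_i+s$ for all $i$ at $y^0$, where $s\ge0$. Along any sequence of guarded steps from $y^0$, the gains total at most $\kappa s^2$, and $|r_i|\le\gamma_i+\sqrt\kappa\,s$ throughout.*

*Proof.* Write $A=V^TV$, where $V$ has full row rank and unit columns $v_i$. The polyhedron

$$\{x:\ |c_i-v_i^Tx|\le\gamma_i\text{ for all }i\}$$

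is not empty, because the system is consistent. Let $Vz$ be its point nearest to $Vy^0$. Then

$$V(y^0-z)=\sum_{i\in S}\mu_in_i,\qquad\mu_i\ge0,$$

where the $n_i=\pm v_i$ are outward normals of constraints active at $Vz$. By Carathéodory's theorem they may be taken linearly independent. The hypothesis gives $n_i^TV(y^0-z)\le s$.

Put $E(y)=\|V(y-z)\|^2$. Up to signs, the Gram matrix of the $n_i$ is a non-singular principal submatrix of $A$. Therefore

$$\lambda\|\mu\|^2\le E(y^0)\le s\sum\mu_i\le s\sqrt N\,\|\mu\| ,$$

whence $E(y^0)\le\kappa s^2$.

Let $g=c-Az$, so that $|g_i|\le\gamma_i$. A guarded step diminishes $E$ by

$$2\xi(r_i-g_i)-\xi^2\ge2|\xi|\rho-\xi^2=G .$$

This bounds the total gain. Moreover $|r_i-g_i|=|v_i^TV(z-y)|\le\sqrt{E(y)}\le\sqrt\kappa\,s$. ∎

## 2.) Relaxation with Rising Allowances

The program is given the diagonal of $A$ and the number $\kappa$. It need not have exact residuals. We suppose that each value $\tilde r_i$ it computes satisfies $|\tilde r_i-r_i|\le\varphi_i$, where the constants $\varphi_i\ge0$ are known. Its scalar bookkeeping is regarded as exact.

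Choose an integer $m\ge2$ and a positive bound $s_0$ for the initial $\max|r_i|$. Define

$$M=\max\{2,\ (4\sqrt\kappa/\varepsilon)^{1/(m-1)}\},\qquad s_k=s_0M^{-k},$$

$$H_i=\tfrac12(1+\varepsilon)U_i(y_i)+\varphi_i,\qquad T_i=H_i+2\varphi_i .$$

The quantities $H_i$ and $T_i$ always refer to the current $y_i$. Start with every $\gamma_i=0$. Phase $k=1,2,\dots$ has three parts.

(a) While some $i$ has
$$\rho_i\equiv|\tilde r_i|-\varphi_i-\gamma_i>\max(s_k,H_i),$$
choose any such $i$, and replace $y_i$ by a machine number nearest to $y_i+\rho_i\,\mathrm{sign}(\tilde r_i)$.

(b) For every $i$ with $T_i>s_k$, add $\min(T_i,\,2\sqrt\kappa\,s_{k-1})$ to $\gamma_i$.

(c) Stop if $2s_k\le\varepsilon\min_iT_i$.

Let $b$ be the least positive integer with $2^{-b}s_0\le\frac14\varepsilon\min h_i$. Roughly, $b$ counts the binary places between the initial residual and the smallest unit.

**Theorem 1.** *Let $A$ be positive semi-definite and scaled as above, and let $Ay=c$ be consistent. Let $0<\varepsilon\le1/7$, and suppose $43\,u\kappa\le\varepsilon^2$, which is no restriction in fixed point. From any machine vector the program stops after at most*

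$$8\varepsilon^{-1}M^2\kappa\,b\ \le\ 128\,\varepsilon^{-3}\kappa^{m/(m-1)}\,b$$

*steps, each of which diminishes $W$. Its result satisfies*

$$|r_i|\le(1+5\varepsilon)\,m\left(\tfrac12U_i(y_i)+3\varphi_i\right)\quad\text{for every }i .$$

*Proof.* In (a), $\tilde r_i$ has the sign of $r_i$, and $\rho_i\le|r_i|-\gamma_i$. So every step is guarded. We claim that after phase $k$

$$|r_i|\le\gamma_i+2s_k\quad\text{for all }i .\tag{2}$$

This holds for $k=0$. Assume it for $k-1$. By Lemma 2, the gains in phase $k$ total at most $4\kappa s_{k-1}^2$. Each is at least $\varepsilon s_k^2/2$ by (1), so (a) ends within $8\kappa M^2/\varepsilon$ steps. At that moment we have both

$$|r_i|-\gamma_i\le\max(s_k,H_i)+2\varphi_i\le s_k+T_i
\qquad\text{and}\qquad
|r_i|-\gamma_i\le2\sqrt\kappa\,s_{k-1}.$$

If $T_i\le s_k$, the first inequality gives (2). Otherwise (b) restores (2), whichever term of the minimum it adds. Since $T_i\ge h_i/2$, there are at most $b$ phases. This proves the bound on the number of steps.

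It remains to bound the allowances. Fix $i$, and let $j$ be the first phase in which $\gamma_i$ is raised. Such a phase exists because $T_i>s_k$ in the last one. Let $\bar T$ be the value of $T_i$ at the end of phase $j$, so that $s_j<\bar T$. The gains in all later phases total at most

$$\sum_{k>j}4\kappa s_{k-1}^2\le\tfrac{16}3\,\kappa\bar T^2 .$$

As long as $T_i\ge\frac34\bar T$, each step on $y_i$ has $\rho_i>H_i\ge T_i/3\ge\bar T/4$. By (1) it has $|\xi|\le8G/(\varepsilon\bar T)$. So these steps move $y_i$ by at most $43\kappa\bar T/\varepsilon$ altogether. As a function of $y_i$, $T_i$ has Lipschitz constant at most $u$. Induction on the steps, with the hypothesis on $u\kappa$, now gives

$$|T_i-\bar T|\le\varepsilon\bar T\quad\text{ever after phase }j .$$

Each of the phases $j,\dots,j+m-1$ therefore adds at most $(1+\varepsilon)\bar T$ to $\gamma_i$. All subsequent phases together add at most

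$$\sum_{k\ge j+m}2\sqrt\kappa\,s_{k-1}\le4\sqrt\kappa\,M^{1-m}s_j\le\varepsilon\bar T .$$

Combine this with (2) and (c), using the final value of $T_i$:

$$|r_i|\le\frac{m(1+\varepsilon)+2\varepsilon}{1-\varepsilon}\,T_i
\le m\,\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\left(\tfrac12U_i(y_i)+3\varphi_i\right).$$

The last fraction is at most $1+5\varepsilon$ when $\varepsilon\le1/7$. ∎

With exact residuals, three choices are worth recording.

| Choice | Units attained | Steps |
|---|---|---|
| $m=2$ | $1+5\varepsilon$ | $O(\varepsilon^{-3}\kappa^2b)$ |
| $m=19,\ \varepsilon=1/100$ | less than 10 | $O(\kappa^{19/18}b)$ |
| $\varepsilon=1/7$, least $m$ with $M=2$ | $O(\log2\kappa)$ | $O(\kappa b)$ |

## 3.) Applications and Open Problems

The first application is to backward error. Take $m=2$ and exact residuals in floating point, with $u\kappa$ as in Theorem 1. Suppose every component of the result is a non-zero normalized number. In the original variables, put $\Delta_{ii}=a_{ii}\eta_i/y_i$. Then

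$$(A+\Delta)y=c,\qquad\Delta\text{ diagonal},\qquad|\Delta_{ii}|\le(1+5\varepsilon)\,u\,a_{ii}.$$

Neither $c$ nor any off-diagonal element is perturbed, and no factor $N$ appears in the bound.

The second application is to the stopping problem. Let $Ay=c$ be a consistent semi-definite system, such as a discrete Neumann problem. Suppose errors have been committed in storing $c$ and the off-diagonal elements of $A$. The stored system may be inconsistent or indefinite, and Kahan (1966, section 4) showed that its unrounded relaxation must then be expected to diverge.

Theorem 1 absorbs those errors into the $\varphi_i$. The program stops by its own test, after a number of steps governed by $\lambda$ for the unspoiled matrix. To bound the effect of errors in $A$, one needs a bound on the iterates. By (1), the scaled iterates travel a total distance of at most

$$\sum_k8\kappa s_{k-1}^2/(\varepsilon s_k)\le16\kappa Ms_0/\varepsilon ,$$

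so valid $\varphi_i$ can be fixed in advance.

Next, suppose the arithmetic is fixed point, the residuals are exact, and $R=\max a_{ii}/\min a_{ii}$ is moderate. Then allowances are unnecessary. Run part (a) repeatedly with $\gamma=0$, halving $s_k$ until a run with $s_k\le\max H_i$ has been made. Finish with one run having $s_k=0$. By Lemmas 1 and 2, this reaches $(1+\varepsilon)/2$ units in $O(\kappa(b+R)/\varepsilon)$ steps. The slow systems of section 4 must therefore have widely differing scaled units.

Finally, the dependence upon $\lambda$ disappears if elimination is allowed besides relaxation. The following method combines the idea of section 2 with rounding in the manner of Babai (1986).

**Theorem 2.** *Let $A$ be rational and positive semi-definite with positive diagonal, let $c$ be rational and in its range, and let $0<\varepsilon\le1$ be rational. An integer vector with $|\eta_i|\le1+3\varepsilon$ for all $i$ can be found in time polynomial in $1/\varepsilon$ and the length of the data.*

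*Proof.* Put $B=(2N/\varepsilon)^2$ and $a=\max a_{ii}$. Assign $i$ to class $k$ if $aB^{-k}<a_{ii}\le aB^{1-k}$. Begin with an exact solution $y$, and treat the non-empty classes in increasing order.

To treat class $k$, let $I$ comprise the classes up to $k$ and let $J$ comprise the rest. Complete any correction $e_I$ by solving $A_{JJ}e_J=-A_{JI}e_I$. This is possible because $A$ is semi-definite, and it minimizes $Q=e^TAe$ over $e_J$. Initially let $e_I$ round the components of class $k$ and vanish on the earlier classes. Then $Q\le\frac14N^2aB^{1-k}$.

While some $i\in I$ has $|(Ae)_i|>(\frac12+\varepsilon)a_{ii}$, subtract $\mathrm{sign}(Ae)_i$ from $e_i$ and recompute $e_J$. Each change diminishes $Q$ by more than $2\varepsilon aB^{-k}$, so there are at most $N^2B/(8\varepsilon)$ changes. Then add $e$ to $y$. The components in $I$ are now integers.

Consider $\eta_i$ for a row of class $j$. It is unaffected when $k<j$. It changes by at most $\frac12+\varepsilon$ when $k=j$, and again when $k=j+1$. For $k\ge j+2$ it changes by at most

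$$\sqrt{Q/a_{ii}}\le\tfrac12NB^{(1+j-k)/2},$$

and these terms total at most $\varepsilon/2$.

For the bit count, clear the denominators of the data and use one fixed basis of $A_{JJ}$ for each class. The common denominator of $y$ then acquires at most $N$ minors of $A$ as factors. The corrections $e_I$ are polynomially bounded, so all numbers have polynomial length. ∎

No method is likely to reach half a unit in polynomial time. Given a graph with non-negative weight matrix $w\ne0$, put

$$A=dI+w,\qquad d=4\max_i\sum_jw_{ij},\qquad c=\tfrac12A\mathbf 1 .$$

If an integer vector $y$ is within half a unit, then $x=y-\frac12\mathbf 1$ satisfies $|x_i+(wx)_i/d|\le\frac12$. This forces $|x_i|=\frac12$ and $x_i(wx)_i\le0$ for all $i$. So $x$ describes a cut that cannot be enlarged by moving one vertex. Finding such a cut is PLS-complete (Schäffer and Yannakakis, 1991).

Several questions are not settled here. One is the cost of relaxation at exactly $\theta=1$. Another is whether some method other than relaxation is polynomial for $\frac12<\theta\le1$. A third is whether the factor $\kappa^{1/(m-1)}$ in Theorem 1 is necessary, or whether the greater speed of optimal over-relaxation can be kept down to a fixed number of units.

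## 4.) Negative Results

We return to unscaled variables.

**Theorem 3.** *Let $\frac12\le\theta<1$. There are positive constants $C$ and $\lambda_0$, depending only upon $\theta$, such that for every $K\ge1$ some symmetric integer matrix $A$ has these properties.*

*(i) Its order is at most $CK$. Each row has at most three non-zero off-diagonal elements, all negative.*

*(ii) It is positive definite. When scaled to unit diagonal, it has its eigenvalues in $[\lambda_0,4]$.*

*(iii) In fixed point with $h=1$, for a suitable $c$, every sequence of steps from $y=0$ takes at least $2^K$ steps to come within $\theta$ units.*

*(iv) The same is true in floating point, with another $c$ and starting vector, if $p\ge K+C$ and 1 is a normalized number.*

The plan is to write down a long word whose letters are the components, and then to choose $A$ so that relaxation is obliged to spell it. The process resembles chip firing. Terminating games of that kind are polynomially short on simple undirected graphs (Tardos, 1988), but can be exponentially long on directed ones (Eriksson, 1991). Here symmetry is kept by means of chains of slowly increasing weight, along which a light component can set off a much heavier one.

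**The matrix.** Choose an integer $\ell\ge1$ and a number $\tau$ with

$$\theta<\tau<\frac12+\frac{\ell}{2\ell+1}.\tag{3}$$

This is where $\theta<1$ is needed. Note that $\frac12<\tau<1$. Choose integers

$$\ell=w_1<w_2<\dots<w_n=16\ell^2,\qquad w_{j+1}\le(1+1/\ell)\,w_j .$$

Consecutive integers will do. Define words by $\Pi_0=\alpha_0\,\omega_0$ and

$$\Pi_k=\alpha_k\ \Pi_{k-1}\ \beta_{k1}\cdots\beta_{kn}\ \Pi_{k-1}\ \zeta_{k1}\cdots\zeta_{kn},\qquad\omega_k\equiv\zeta_{kn}.$$

The letters that first appear in $\Pi_k$ have *level* $k$. The word $\Pi_K$ uses $N=2+K(2n+1)$ letters, and its length is

$$(2n+3)2^K-(2n+1)\ge2^K .$$

Join letters that are adjacent in $\Pi_K$ by weighted edges. The edge $\alpha_0\omega_0$ has weight $\ell^2$ and level 0. With $g_k=16^{k-1}$, the edges of level $k\ge1$ are these:

- $\alpha_k\alpha_{k-1}$, $\ \beta_{kn}\alpha_{k-1}$, $\ \omega_{k-1}\beta_{k1}$ and $\omega_{k-1}\zeta_{k1}$, each of weight $\ell^2g_k$;
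- $\beta_{kj}\beta_{k,j+1}$ and $\zeta_{kj}\zeta_{k,j+1}$, each of weight $w_jg_k$, for $j<n$.

Let $-a_{ij}$ be the weight of the edge $ij$, or zero if there is none.

Fix a letter $i$, and delete from $\Pi_K$ everything except $i$ and its neighbours. By the recursion, what remains is a repetition of the block in the table below. There $x$ stands for whichever of $\alpha_{k+1},\beta_{k+1,n}$ precedes a copy of $\Pi_k$. Likewise $x'$ stands for whichever of $\beta_{k+1,1},\zeta_{k+1,1}$ follows it. The alternatives carry equal weights.

The letter just before $i$ in the block is also just before it in $\Pi_K$; call it the *trigger*. Let $t_i$ be the weight joining $i$ to its trigger. Let $f_i$ be the total weight joining $i$ to the other letters of the block, counted with multiplicity.

| $i$ | block | $t_i$ | $f_i$ |
|---|---|---|---|
| $\alpha_0$ | $x\ \alpha_0\ \omega_0$ | $\ell^2$ | $\ell^2$ |
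| $\omega_0$ | $\alpha_0\ \omega_0\ x'$ | $\ell^2$ | $\ell^2$ |
| $\alpha_k$ | $x\ \alpha_k\ \alpha_{k-1}\ \alpha_{k-1}$ | $16\ell^2g_k$ | $2\ell^2g_k$ |
| $\beta_{k1}$ | $\omega_{k-1}\ \beta_{k1}\ \beta_{k2}\ \omega_{k-1}$ | $\ell^2g_k$ | $(\ell^2+\ell)g_k$ |
| $\zeta_{k1}$ | $\omega_{k-1}\ \omega_{k-1}\ \zeta_{k1}\ \zeta_{k2}$ | $\ell^2g_k$ | $(\ell^2+\ell)g_k$ |
| $\beta_{kj}$, $1<j<n$ (likewise $\zeta_{kj}$) | $\beta_{k,j-1}\ \beta_{kj}\ \beta_{k,j+1}$ | $w_{j-1}g_k$ | $w_jg_k$ |
| $\beta_{kn}$ | $\alpha_{k-1}\ \beta_{k,n-1}\ \beta_{kn}\ \alpha_{k-1}$ | $w_{n-1}g_k$ | $2\ell^2g_k$ |
| $\omega_k$ | $\zeta_{k,n-1}\ \omega_k\ x'$ | $w_{n-1}g_k$ | $16\ell^2g_k$ |

For $k=K$ the letters $x$ and $x'$ are absent, but the tabulated numbers are retained. Define $a_{ii}=t_i+f_i$. In every row of the table $f_i\le(1+1/\ell)t_i$, so

$$t_i/a_{ii}\ge\ell/(2\ell+1).\tag{4}$$

Property (i) is now evident.

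**The steps are forced.** Let $b_i$ be the total weight joining $i$ to the letters before it in its block, with $b_i=0$ for $i=\alpha_K$. Put $c_i=\tau a_{ii}-b_i$. Start from $y=0$ and read $\Pi_K$, adding 1 to each component as it is named.

Reading a neighbour of $i$ raises $(c-Ay)_i$ by the weight of their edge. Reading $i$ lowers it by $a_{ii}$. The rises between consecutive occurrences of $i$ total exactly $a_{ii}$. Hence $\eta_i=\tau$ just before each occurrence of $i$, and $\eta_i=\tau-1$ just after.

Initially $\eta_i\ge\tau-1$, because $b_i\le a_{ii}$. When $i$ is still to occur but is not the next letter, its trigger has yet to be read. After its last occurrence, the rises total at most $f_i$. So by (4),

$$\eta_i=\tau\ \text{ if $i$ is the next letter},\qquad
\tau-1\le\eta_i\le\tau-\frac{\ell}{2\ell+1}\ \text{ otherwise}.\tag{5}$$

By (3), the second alternative gives $|\eta_i|<\frac12$.

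A step on $y_i$ needs a non-zero integer $\xi$ between 0 and $2\eta_i$. There is none when $|\eta_i|<\frac12$, and only $\xi=1$ when $\eta_i=\tau$. Therefore the only step ever available is the one named by the next letter. Until the word is exhausted, some scaled residual equals $\tau>\theta$. This proves (iii).

**The condition number.** Let $\nu_i$ be the number of occurrences of $i$ in $\Pi_K$, which is $2^{K-k}$ at level $k$. The table shows that $(A\nu)_i=0$, except that $(A\nu)_i=\ell^216^K$ for $i=\alpha_K$ and $i=\omega_K$. For real $y$ put $z_i=y_i/\nu_i$. Expanding the squares verifies that

$$y^TAy=\sum_{\text{edges }ij}|a_{ij}|\,\nu_i\nu_j(z_i-z_j)^2+\ell^216^K\big(z_{\alpha_K}^2+z_{\omega_K}^2\big).$$

Let $S_j$ be the sum of the terms for edges of level $j$, the last two terms being included in $S_K$. Each $S_j$ has at most $2n+4$ terms, and their coefficients are at least $16^{j-1}4^{K-j}=4^{K+j-2}$.

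A letter $i$ of level $k$ is joined to $\alpha_K$ or $\omega_K$ by a path whose edges have levels at least $k$. From a $\beta$, follow its chain to $\alpha_{k-1}$ and then ascend the $\alpha$'s. From an $\alpha$, ascend directly. From any other letter, follow the $\zeta$-chains. Hence

$$|z_i|\le\sqrt{2n+4}\ \sum_{j\ge k}2^{2-K-j}\sqrt{S_j}\, .$$

Also $a_{ii}\nu_i^2\le2\ell^24^{K+k}$. By the Cauchy-Schwarz inequality,

$$a_{ii}y_i^2\le64\,\ell^2(2n+4)\sum_{j\ge k}2^{k-j}S_j .$$

Each level has at most $2n+1$ letters, so summing over $i$ gives

$$\sum_ia_{ii}y_i^2\le128\,\ell^2(2n+4)^2\ y^TAy .$$

Thus $A$ is definite, and $\lambda_0=1/(128\,\ell^2(2n+4)^2)$ will serve. Each row of the scaled matrix has at most four non-zero elements, none exceeding 1 in magnitude. So no eigenvalue exceeds 4, and (ii) is proved.

**Floating point.** Start at $(1+u)\mathbf 1$, with right-hand side $(1+u)A\mathbf 1+uc$. Choose $C$ so large that $p\ge K+C$ implies

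$$1+(2^K+3)u<\tau/\theta\ (<2).$$

The machine numbers in $[1,2]$ are spaced $u$ apart, and every admissible step stays among them. So the process above is reproduced on the scale $u$. Its largest scaled residual is $\tau u>\theta U(y_i)$. This proves (iv) and completes the proof of Theorem 3. ∎

For example, take $\ell=1$, $w=(1,2,4,8,16)$, $\tau=13/16$ and $K=51$, in IEEE double precision. The order is 563, and all components lie in $[1,2)$. The elements of $A$ are machine numbers, while those of the right-hand side need a few extra bits. Every relaxation from the stated start needs more than $2.9\times10^{16}$ steps to bring the scaled residual below $13/16$ of the spacing of the machine numbers.

Three remarks show that the example is not fragile.

First, the argument tolerates changing each $c_i/a_{ii}$ by a small fraction of a unit, independent of $K$. Ties in rounding play no part.

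Second, in floating point the components may be multiplied by powers of two so as to bring the diagonal into $[1,4)$. The steps are unaffected, and $A$ itself then has a bounded condition number.

Third, at the cost of one full row and column, the start can be the correctly rounded solution. In (iii), border $A$ with $a_{i0}=4c_i$ and a very large $a_{00}$, and put $c_0=a_{00}/4$. The solution is $(\frac14,0,\dots,0)$, which rounds to zero. The new scaled residual stays near $\frac14$, so the new component never moves. As $a_{00}\to\infty$, the scaled matrix tends to the direct sum of 1 and the old scaled matrix.

It remains to see that two familiar programs can be slow even for generous tolerances. Take $\ell=1$ and fixed point with $h=1$. Let $\theta\ge2$, and put $q=\lfloor\theta\rfloor+1$.

**Case 1: A fixed threshold.** The program relaxes only components with $|\eta_i|>\theta$, in any order, and rounds $y_i+\eta_i$ to the nearest integer.

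The derivation of (5) is valid for any $\tau$. Take $\tau=1$, and multiply $c$ by $q$. The next letter then has $\eta_i=q>\theta$, and its component moves by exactly $q$. All the others have $0\le\eta_i\le2q/3\le\theta$. Hence the program spells $\Pi_K$, and takes at least $2^K$ steps to come within $\theta$ units.

**Case 2: Gauss-Seidel iteration.** The program visits the components cyclically, and always rounds $y_i+\eta_i$ to the nearest integer.

Take $\tau=13/16$. Adjoin a component $y_0$, initially zero and visited first in each sweep. Add to $W$ the term

$$\mu\Big(y_0-q\sum_{i\ge1}y_i\Big)^2,\qquad\mu>0 .$$

The visit to $y_0$ makes the bracket vanish. While the old components follow $\Pi_K$, the bracket never exceeds $qN$ in magnitude. For small enough $\mu$ their scaled residuals are therefore disturbed too little to alter any rounding, and by induction they go on following $\Pi_K$. Again the scaled matrix tends, as $\mu\to0$, to the direct sum of 1 and the old scaled matrix.

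Until the word is exhausted, each sweep reads at least one letter and at most $N$. Each of the first $\lfloor2^K/N\rfloor$ sweeps therefore ends with $\eta_0\ge q>\theta$.

In both cases $\kappa=O(N)$, and the program of section 2 comes within any fixed tolerance above one unit in $O(N^2)$ steps per binary place.

## REFERENCES

L. Babai (1986) "On Lovász' Lattice Reduction and the Nearest Lattice Point Problem", Combinatorica 6 p. 1-13.

A. Bhalgat, T. Chakraborty and S. Khanna (2010) "Approximating Pure Nash Equilibrium in Cut, Party Affiliation, and Satisfiability Games", Proc. 11th ACM Conf. on Electronic Commerce p. 73-82.

I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik (2011) "Efficient Computation of Approximate Pure Nash Equilibria in Congestion Games", Proc. 52nd IEEE Symp. on Foundations of Computer Science p. 532-541.

M. Dereziński, Y. Nakatsukasa and E. Rebrova (2026) "Towards Universal Convergence of Backward Error in Linear System Solvers", arXiv:2604.16075.

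K. Eriksson (1991) "No Polynomial Bound for the Chip Firing Game on Directed Graphs", Proc. Amer. Math. Soc. 112 p. 1203-1205.

G. H. Golub (1962) "Bounds for the Round-off Errors in the Richardson Second Order Method", BIT 2 p. 212-223.

A. Haken and M. Luby (1988) "Steepest Descent Can Take Exponential Time for Symmetric Connection Networks", Complex Systems 2 p. 191-196.

N. J. Higham and P. A. Knight (1993) "Finite Precision Behavior of Stationary Iteration for Solving Singular Systems", Linear Algebra Appl. 192 p. 165-186.

A. J. Hoffman (1952) "On Approximate Solutions of Systems of Linear Inequalities", J. Res. Nat. Bur. Standards 49 p. 263-265.

W. Kahan (1958) "Gauss-Seidel Methods for Solving Large Systems of Linear Equations", Ph.D. thesis, University of Toronto.

W. Kahan (1966) "Relaxation Methods for Semi-Definite Systems", Technical Report CS45, Computer Science Department, Stanford University.

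A. A. Schäffer and M. Yannakakis (1991) "Simple Local Search Problems That Are Hard to Solve", SIAM J. Comput. 20 p. 56-87.

R. D. Skeel (1980) "Iterative Refinement Implies Numerical Stability for Gaussian Elimination", Math. Comp. 35 p. 817-832.

A. Skopalik and B. Vöcking (2008) "Inapproximability of Pure Nash Equilibria", Proc. 40th ACM Symp. on Theory of Computing p. 355-364.

G. Tardos (1988) "Polynomial Bound for a Chip Firing Game on Graphs", SIAM J. Discrete Math. 1 p. 397-398.

H. Woźniakowski (1978) "Round-off Error Analysis of Iterations for Large Linear Systems", Numer. Math. 30 p. 301-314.

I. Yamazaki and D. B. Szyld (2026) "Mixed-precision Stationary Iterations", arXiv:2612.03055.
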